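\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title[The Number of Surviving Validators]{How Many Validators Survive a Proportional Staking Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Proof-of-Stake model of Ma, Tang and Yao in the case where validators share a cost $\alpha>0$ per block in proportion to their stakes, and block rewards $R_t$ are i.i.d., bounded, and uniformly larger than $\alpha$. Stake shares are martingales, and this has been read as a sign of decentralization. We show that the system can nevertheless sustain only a limited number of validators. For a total initial stake $S_0>\alpha$, the supremum over all initial allocations of the expected number of validators with a positive limiting share lies between $\lambda S_0$ and $\lambda S_0+1$, where $\lambda>0$ solves $\alpha\lambda=1-\E e^{-\lambda R_1}$. Both additive constants are optimal. As $S_0\to\infty$, we find exact asymptotics for the probability that a coalition with a given share is ruined. For finely divided initial stake, they yield a central limit theorem for the number of survivors and the exponential rate of the probability of monopoly. Finally, when the law of the winning bid and the mean rebate to users are fixed, $\lambda$ is maximized by capping the proposer's reward, and the gain over a proportional rebate can be arbitrarily large.
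\end{abstract}

\maketitle

\section{Introduction}

In a Proof-of-Stake (PoS) blockchain, each block is proposed by a validator drawn with probability equal to its share of the stake. The proposer's reward is added to its stake, so luck compounds. A basic question about such a system is whether it remains in many hands.

\smallskip
\paragraph{\textbf{Rewards and Costs}}
Under proposer-builder separation (PBS), the reward is the proceeds of an auction among block builders. An order flow auction (OFA) returns part of the builders' payments to users. Ma, Tang and Yao \cite{MTY} model the two auctions and feed the resulting random rewards into a P\'olya urn. Their urn has a feature that is absent from the models of \cite{RS,Tang}: in every round each validator pays a cost proportional to its stake. They prove that shares are still martingales and that the shares of large validators are stable, and they conclude that validators are unlikely to centralize.

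\smallskip
\paragraph{\textbf{The Capacity of the Validator Set}}
In one simulation in \cite[Section 5.2]{MTY}, some shares approach zero. The explanation suggested there is that the cost weighs more heavily on small validators. But every coin pays the same cost and earns the same expected reward, whoever owns it. What happens is that an unlucky validator can use up its stake before it is selected again. This leads to our question. \emph{If the initial stake may be divided among as many validators as we like, how many of them can the system keep?} Without a cost it keeps all of them. We show that when the total cost per block is a positive constant, the answer is finite and can be located within one validator.

\smallskip
\paragraph{\textbf{Main Contributions}}
We assume that the total cost per block is $\alpha>0$ (the case $\gamma=0$ of \cite{MTY}), that the total initial stake is $S_0>\alpha$, and that the rewards are i.i.d.\ in a compact subinterval of $(\alpha,\infty)$. Let $\lambda$ be the positive root of $\alpha\lambda=1-\E e^{-\lambda R_1}$.
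\begin{enumerate}
\item The limiting stake consists of a finite random number $K$ of \emph{seats}, which are assigned to validators by independent draws from the initial shares. The law of $K$ does not depend on the number of validators or on how $S_0$ is divided, and
\[
\lambda S_0\le \E K\le\lambda S_0+1 .
\]
A validator with initial share $x$ is ruined with probability between $(1-x)^{\lambda S_0+1}$ and $e^{-\lambda S_0x}$ (Theorem \ref{thm:main}).

\item As $S_0\to\infty$, the ruin probability equals $A(x)e^{-S_0I(x)}(1+\OO(x/S_0))$, uniformly for $x$ bounded away from $1$. Here $I$ solves an explicit first-order differential equation and $A$ is given by an integral (Theorem \ref{thm:sharp}). We deduce the constant term of $\E K$, a central limit theorem for $K$ with an explicit variance, and the exponential rate of $\PP(K=1)$ (Theorem \ref{thm:clt}).

\item For a fixed law of the winning bid, rebates to users lower $\lambda$. Among rebate schedules with a given mean, $\lambda$ is largest when the proposer's reward is capped and users receive the excess. The proportional split used in \cite{MTY} can be worse by an unbounded factor (Proposition \ref{prop:ofa}).
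\end{enumerate}

\smallskip
\paragraph{\textbf{Related Literature}}
Ro\c{s}u and Saleh \cite{RS} established the martingale property and the stability of large shares in PoS without costs. Tang \cite{Tang} found phase transitions between large, medium and small holders, and showed that rapidly growing rewards lead to a single winner.

Conditionally on the rewards, our shares form a time-dependent P\'olya urn in the sense of Pemantle \cite{Pem}. It is known that a colour of such an urn can die out. The closest results are those of Sidorova \cite{Sid} and of Aletti, Crimaldi and Ghiglietti \cite{ACG}, which imply that our ruin probability lies strictly between $0$ and $1$. They bound it from below by the probability of never being drawn, and from above by variance or exponential-moment estimates. Those bounds do not match, even in the exponent. We determine the exponent and the prefactor for the present urn, and we count the survivors. We know of no earlier result of either kind for this model.

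Several of our tools are borrowed. The number $\lambda$ is a Lundberg exponent, and our upper bound on the ruin probability is Lundberg's martingale argument \cite{AA}; see \cite{AG} for ruin theory in Proof-of-Work mining. The construction of seats is a species sampling scheme of the type studied in \cite{BM,BCL}. Our lower bound uses the moment duality with coalescents \cite{BLG}, together with a concavity argument in the spirit of \cite{BBL}. In a supercritical continuous-state branching process, the number of individuals with an infinite line of descent is exactly Poisson \cite{BFM}. Validators, in contrast, compete for one block per round, and $K$ is not Poisson. Its asymptotic ratio of variance to mean lies strictly between $1$ and the value $1/3$ that Griffiths \cite{Gri} found for Kingman's coalescent. Finally, the optimality of a cap rests on the classical stop-loss argument from insurance \cite{Arr}.

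\medskip
\noindent{\bf Organization of the paper}:
Section \ref{sec:model} sets up the model, and Section \ref{sec:count} proves the bounds on the number of survivors. Section \ref{sec:large} treats large systems, and Section \ref{sec:ofa} treats rebates. Sections \ref{sec:num} and \ref{sec:concl} contain numerical values and conclusions. Two longer proofs are in the appendix.

\section{The PoS Model with a Staking Cost}\label{sec:model}

We use the following notation.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$.
\item $\mathbf 1(\cdot)$ is the indicator of an event.
\item $a=\OO(b)$ means $|a|\le Cb$, where $C$ does not depend on the stakes or the shares.
\end{itemize}

There are $N$ validators. Validator $j$ holds $s_{j,t}$ at time $t$, with $s_{j,0}>0$. The total stake is $S_t=\sum_js_{j,t}$, and the shares are $\omega_{j,t}=s_{j,t}/S_t$. Let $\F_t$ be generated by the rewards and selections up to time $t$. In round $t$ a reward $R_t$ is drawn independently of $\F_{t-1}$. Given $\F_{t-1}$ and $R_t$, one validator is selected, and the event $X_{j,t}$ that it is $j$ has probability $\omega_{j,t-1}$. The update rule of \cite[Section 2.2]{MTY} is
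\[
s_{j,t}=s_{j,t-1}+R_t\mathbf 1(X_{j,t})-\alpha\,\frac{s_{j,t-1}}{S_{t-1}^{1+\gamma}} .
\]
If $\gamma>0$, the total cost per block tends to zero. We study the case in which it persists. The following assumption is in force everywhere except in Remark \ref{rem:gamma}.

\begin{assumption}\label{ass}
We have $\gamma=0$. The rewards are i.i.d.\ with values in a bounded interval $[R_{\min},R_{\max}]$, and $0<\alpha<\min\{R_{\min},S_0\}$.
\end{assumption}

This is the setting of the stability theorem in \cite[Theorem 4.5]{MTY}. Put $R=\E R_1$ and $\delta=R_{\min}-\alpha>0$. Then $S_t=S_{t-1}+R_t-\alpha$, so
\begin{equation}\label{eq:growth}
\delta\le S_t-S_{t-1}\le R_{\max},\qquad \theta_t:=\frac{R_t}{S_t}\in(0,1),\qquad (1-\theta_t)S_t=S_{t-1}-\alpha .
\end{equation}

A \emph{coalition} is a set of validators. Write $s_t$ and $\omega_t$ for its stake and share, and $\xi_t$ for the indicator that one of its members is selected in round $t$. Then
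\begin{equation}\label{eq:dyn}
s_t=s_{t-1}+R_t\xi_t-\alpha\omega_{t-1},\qquad \omega_t=(1-\theta_t)\omega_{t-1}+\theta_t\xi_t .
\end{equation}
The pair $(\omega_t,S_t)$ is a Markov chain, and $\PP_{x,S}$ denotes its law when started from $(x,S)\in[0,1]\times(\alpha,\infty)$. The share is a bounded martingale, with limit $\omega_\infty$.

\begin{definition}
A coalition is \emph{ruined} if $\omega_\infty=0$. The ruin probability and the number of survivors are
\[
u(x,S)=\PP_{x,S}(\omega_\infty=0),\qquad Z=\#\{j\in[N]:\omega_{j,\infty}>0\}.
\]
\end{definition}

For real $p$, let $\phi_k(p)=\E[R_1^ke^{-pR_1}]$ and $\phi=\phi_0$. The function $1-\phi(p)-\alpha p$ is strictly concave, vanishes at $0$ with slope $R-\alpha>0$, and is negative at $1/\alpha$. It therefore has a unique positive zero $\lambda$, at which its slope is negative:
\begin{equation}\label{eq:lambda}
\alpha\lambda=1-\phi(\lambda),\qquad 0<\lambda<1/\alpha,\qquad \phi_1(\lambda)<\alpha<R .
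\end{equation}

\section{The Number of Surviving Validators}\label{sec:count}

Section \ref{sec:seats} relates the ruin probability to the number of seats, and Section \ref{sec:one} estimates both.

\subsection{Ruin and Seats}\label{sec:seats}
We first show that a ruined coalition loses its stake and stops proposing blocks.

\begin{lemma}\label{lem:dich}
The process $e^{-\lambda s_t}$ is a supermartingale. Almost surely, one of the following holds:
\begin{enumerate}
\item the coalition is selected finitely often, $s_t\to0$, and $\omega_\infty=0$;
\item $s_t\to\infty$ and $\omega_\infty>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dyn} and \eqref{eq:lambda},
\[
\E[e^{-\lambda s_{t+1}}\mid\F_t]=e^{-\lambda s_t}\,e^{\alpha\lambda\omega_t}(1-\alpha\lambda\omega_t)\le e^{-\lambda s_t}.
\]
Hence $s_t$ converges in $[0,\infty]$. Each selection raises $s_t$ by at least $\delta$, so a finite limit allows only finitely many selections. After the last one, $s_{t+1}=s_t(1-\alpha/S_t)$. Since $\sum_t1/S_t=\infty$, we get $s_t\to0$, which is (1).

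Next, orthogonality of martingale increments and \eqref{eq:growth} give
\[
\E[(\omega_\infty-\omega_t)^2\mid\F_t]\le\omega_t\sum_{k\ge1}\frac{R_{\max}^2}{(S_t+k\delta)^2}\le\frac{R_{\max}^2\,\omega_t}{\delta S_t}.
\]
As in \cite{ACG,MTY}, Chebyshev's inequality yields
\begin{equation}\label{eq:cheb}
\PP(\omega_\infty=0\mid\F_t)\le R_{\max}^2/(\delta s_t).
\end{equation}
The left side tends to $\mathbf 1(\omega_\infty=0)$ by L\'evy's zero-one law. So $\omega_\infty>0$ almost surely on $\{s_t\to\infty\}$.
\end{proof}

\begin{remark}\label{rem:gamma}
{\em Suppose instead that $\alpha=0$, or that $\gamma>0$ and $\alpha<S_0^\gamma\min\{R_{\min},S_0\}$. Then no validator is ruined. Indeed, $\prod_t(1-\alpha S_t^{-1-\gamma})$ is bounded below by a positive constant, so every coin keeps a fixed fraction of its value. Thus $\sum_t\omega_{j,t}=\infty$, validator $j$ is selected infinitely often by the conditional Borel--Cantelli lemma, and $s_{j,t}\to\infty$. Now apply \eqref{eq:cheb} with $\delta=R_{\min}-\alpha S_0^{-\gamma}$.}
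\end{remark}

\begin{proposition}\label{prop:seats}
There are a random integer $K\ge1$ with $\E K\le S_0/\alpha$ and positive random weights $Q_1,\dots,Q_K$ with sum $1$, whose joint law depends only on $S_0$, $\alpha$ and the law of $R_1$, such that
\[
(\omega_{j,\infty})_{j\in[N]}\overset{d}{=}\Big(\sum_{k=1}^KQ_k\mathbf 1(Y_k=j)\Big)_{j\in[N]} .
\]
Here the $Y_k$ are i.i.d.\ with $\PP(Y_k=j)=\omega_{j,0}$, and are independent of $K$ and the weights. In particular,
\begin{equation}\label{eq:pgf}
u(x,S_0)=\E(1-x)^K .
\end{equation}
In this representation $Z\le K$, and $\E(K-Z)\to0$ as $\max_j\omega_{j,0}\to0$ with $S_0$ fixed.
\end{proposition}

\begin{proof}
We trace each reward back to the initial coins. Let $\rho_t=\prod_{k=1}^t(1-\theta_k)$. At time $t$ there will be $L_t$ \emph{lineages}, with shares $P_{1,t},\dots,P_{L_t,t}$ that add up to $1-\rho_t$. We start from $L_0=0$. In round $t+1$, independently of $R_{t+1}$, choose lineage $k$ with probability $P_{k,t}$; with the remaining probability $\rho_t$, open and choose a new lineage of share $0$. Then multiply all shares by $1-\theta_{t+1}$, and add $\theta_{t+1}$ to the chosen one. This process does not involve the validators.

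Give lineage $k$ an independent owner $Y_k$, revealed when the lineage is opened, and set
\[
\omega_{j,t}=\rho_t\,\omega_{j,0}+\sum_{k\le L_t}P_{k,t}\mathbf 1(Y_k=j).
\]
Given the past, the lineage chosen in round $t+1$ belongs to $j$ with probability $\omega_{j,t}$, and \eqref{eq:dyn} holds. So we have constructed the share process.

By \eqref{eq:growth}, $\rho_{t+1}S_{t+1}=\rho_tS_t-\alpha\rho_t$. Hence $\rho_tS_t=S_0\prod_{k=0}^{t-1}(1-\alpha/S_k)\to0$, and telescoping gives
\[
\E L_\infty=\E\sum_{t\ge0}\rho_t=S_0/\alpha .
\]
So only finitely many lineages are opened. Once a lineage is open, its share is a bounded martingale and converges. Let $Q_1,\dots,Q_K$ be the positive limits. They add up to $1$ because $\rho_t\to0$. Their owners are i.i.d.\ and independent of the lineage process, which gives the representation and \eqref{eq:pgf}.

Finally, $Z$ is the number of distinct owners of the $K$ seats. Therefore
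\[
0\le\E[K-Z\mid K]\le\min\{K,\,K^2\max_j\omega_{j,0}\},
\]
and dominated convergence applies.
\end{proof}

Thus $K$ is the number of survivors in the limit of finely divided initial stake. Moreover, $\E K$ is the supremum of $\E Z$ over all $N$ and all allocations of $S_0$.

\subsection{The Capacity up to One Validator}\label{sec:one}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass},
\begin{equation}\label{eq:ruin}
(1-x)^{\lambda S_0+1}\le u(x,S_0)\le e^{-\lambda S_0x}\qquad\text{for all }x\in[0,1],
\end{equation}
and
\begin{equation}\label{eq:one}
\lambda S_0\le\E K\le\lambda S_0+1 .
\end{equation}
Neither additive constant in \eqref{eq:one} can be improved, even for constant rewards.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dich}, the bounded supermartingale $e^{-\lambda s_t}$ converges to the indicator of ruin. This gives the upper bound in \eqref{eq:ruin}.

For the lower bound, fix an integer $n\ge1$. We claim that for all $T\ge0$ and $S>\alpha$ there is a random variable $D_{T,S}$ with values in $[n]$ such that
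\begin{align}
\E_{x,S}(1-\omega_T)^n&=\E(1-x)^{D_{T,S}}&&\text{for all }x\in[0,1],\label{eq:dual}\\
\E D_{T,S}&\le\lambda S+1&&\text{whenever }\lambda(S+T\delta)\ge n.\label{eq:dualmean}
\end{align}
For $T=0$, take $D_{0,S}=n$. Suppose that the claim holds for $T$. Condition on $R_1$, and write $\theta=\theta_1$ and $y=1-x$. For $k\in[n]$,
\begin{align*}
\E_{x,S}[(1-\omega_1)^k\mid R_1]&=y\big((1-\theta)y+\theta\big)^k+(1-y)\big((1-\theta)y\big)^k\\
&=\E\big[y^{\,k-V+\mathbf 1(V>0)}\mid R_1\big],
\end{align*}
where $V$ is binomial with parameters $k$ and $\theta$. Define $D_{T+1,S}$ by drawing $R_1$, then $k$ from the law of $D_{T,S_1}$, then $V$, and returning $k-V+\mathbf 1(V>0)$. The Markov property gives \eqref{eq:dual} for $T+1$.

Given $R_1$ and $k$, the mean of $D_{T+1,S}$ is
\[
\Phi_\theta(k)=(1-\theta)k+1-(1-\theta)^k ,
\]
which is increasing and concave in $k\in[0,\infty)$. If $\lambda(S+(T+1)\delta)\ge n$, then $\lambda(S_1+T\delta)\ge n$. Jensen's inequality and the induction hypothesis then give $\E D_{T+1,S}\le\E\,\Phi_\theta(\lambda S_1+1)$. Since $(1-\theta)S_1=S-\alpha$ and $\theta S_1=R_1$,
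\begin{align*}
\Phi_\theta(\lambda S_1+1)&=\lambda(S-\alpha)+1+(1-\theta)\big(1-(1-\theta)^{\lambda S_1}\big)\\
&\le\lambda(S-\alpha)+1+(1-\theta)\big(1-e^{-\lambda R_1/(1-\theta)}\big)\\
&\le\lambda(S-\alpha)+1+\big(1-e^{-\lambda R_1}\big).
\end{align*}
The first inequality uses $\log(1-\theta)\ge-\theta/(1-\theta)$, and the second uses the concavity of $z\mapsto1-e^{-z}$. By \eqref{eq:lambda}, the last line has expectation $\lambda S+1$. This proves the claim.

For $x<1$, \eqref{eq:dual}, \eqref{eq:dualmean} and Jensen's inequality give $\E_{x,S}(1-\omega_T)^n\ge(1-x)^{\lambda S+1}$ for all large $T$. Letting $T\to\infty$ and then $n\to\infty$ proves the lower bound in \eqref{eq:ruin}. The case $x=1$ is trivial.

By \eqref{eq:pgf}, $\E K=\lim_{x\downarrow0}(1-u(x,S_0))/x$, so \eqref{eq:ruin} implies \eqref{eq:one}.

For optimality, fix $S_0$ and $\alpha$, and let $R_t\equiv R$. As $R\downarrow\alpha$ we have $\lambda\to0$, while $K\ge1$; hence $\E K-\lambda S_0\to1$. As $R\to\infty$ we have $\lambda\to1/\alpha$, while $\E K\le S_0/\alpha$; hence $\E K-\lambda S_0\to0$.
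\end{proof}

The number $1/\lambda$ can be read as the initial stake needed to support one survivor. By \eqref{eq:ruin}, a validator with a fixed initial stake $s$ is ruined with probability tending to $e^{-\lambda s}$ as $S_0\to\infty$. With constant rewards and no cost, the rescaled limiting share of the same validator is asymptotically gamma distributed and has no atom at zero \cite[Theorem 2.1]{Tang}.

\section{Ruin and Survival in a Large System}\label{sec:large}

We now fix $\alpha$ and the law of $R_1$, and let $S_0\to\infty$. For a fixed share $x\in(0,1)$, the two sides of \eqref{eq:ruin} decay at different exponential rates. The true rate is described by the function
\[
H(x,y,w)=x\,\phi\big(y+(1-x)w\big)+(1-x)\,\phi(y-xw)-e^{-\alpha y}.
\]

\begin{lemma}\label{lem:ode}
There is a unique real analytic function $I$ on $[0,1)$ such that
\begin{equation}\label{eq:ode}
H\big(x,I(x),I'(x)\big)=0,\qquad I(0)=0,\qquad I'(0)=\lambda .
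\end{equation}
It satisfies $I'>0$ and $I(1):=\lim_{x\uparrow1}I(x)<\infty$, and
\begin{equation}\label{eq:kappa}
\kappa:=I''(0)=\frac{\alpha^2\lambda^2}{R+\alpha-2\phi_1(\lambda)}>0 .
\end{equation}
\end{lemma}

For a smooth function $J$ with $J'>0$, put $p_0=J-xJ'$ and $p_1=J+(1-x)J'$, and define
\begin{equation}\label{eq:A}
\begin{gathered}
b_J=\phi_1(p_0)-\phi_1(p_1),\qquad c_J=x\phi_2(p_0)+(1-x)\phi_2(p_1),\\
A_J(x)=\exp\Big(-\int_0^x\frac{c_J(z)J''(z)}{2b_J(z)}\,dz\Big).
\end{gathered}
\end{equation}
Note that $b_J>0$, because $p_0<p_1$ and $\phi_1$ is strictly decreasing. Write $A=A_I$.

\begin{theorem}\label{thm:sharp}
Under Assumption \ref{ass}, for each $a\in(0,1)$ there is a constant $C$, depending only on $a$, $\alpha$ and the law of $R_1$, such that
\[
\left|\frac{u(x,S_0)}{A(x)e^{-S_0I(x)}}-1\right|\le\frac{Cx}{S_0}\qquad\text{for all }x\in[0,a]\text{ and }S_0\ge C .
\]
\end{theorem}

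Lemma \ref{lem:ode} is proved in Appendix \ref{app:ode}, and Theorem \ref{thm:sharp} in Appendix \ref{app:sharp}. Because the estimate is uniform down to $x=0$, it can be passed through \eqref{eq:pgf} to describe $K$.

\begin{theorem}\label{thm:clt}
Under Assumption \ref{ass}, with $\alpha$ and the law of $R_1$ fixed, the following hold as $S_0\to\infty$.
\begin{enumerate}
\item $\E K=\lambda S_0+c_*+\OO(1/S_0)$, where $c_*=\dfrac{\kappa\,\phi_2(\lambda)}{2(R-\phi_1(\lambda))}$.
\item $(K-\lambda S_0)/\sqrt{S_0}$ converges in distribution to $\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=\lambda-\frac{\alpha^2\lambda^2}{R+\alpha-2\,\E[R_1e^{-\lambda R_1}]}\in\Big(\frac\lambda3,\ \lambda\Big).
\]
\item $S_0^{-1}\log\PP(K=1)\to-I(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Insert Theorem \ref{thm:sharp} into $\E K=\lim_{x\downarrow0}(1-u(x,S_0))/x$. This gives $|\E K-\lambda S_0+A'(0)|\le C/S_0$. At $x=0$ we have $p_0=0$ and $p_1=\lambda$, so $A'(0)=-c_*$.

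(2) As $z\to0$,
\[
I(1-e^{-z})=\lambda z-\tfrac12(\lambda-\kappa)z^2+\OO(|z|^3).
\]
Hence \eqref{eq:pgf} and Theorem \ref{thm:sharp} give, for every $z>0$,
\[
\E\exp\Big(-z\,\frac{K-\lambda S_0}{\sqrt{S_0}}\Big)=e^{z\lambda\sqrt{S_0}}\,u\big(1-e^{-z/\sqrt{S_0}},S_0\big)\longrightarrow e^{(\lambda-\kappa)z^2/2}.
\]
If moment generating functions converge on an open interval to that of a probability law, then the laws converge weakly, even when the interval does not contain $0$ \cite{MRS}. It remains to check that $\kappa<2\lambda/3$.

Let $U=\lambda R_1$. By \eqref{eq:lambda} and \eqref{eq:kappa},
\[
\frac\kappa\lambda=\frac{(\E[1-e^{-U}])^2}{\E[U+1-e^{-U}-2Ue^{-U}]}.
\]
By Jensen's inequality, it suffices to show that
\[
q(y):=2(y+1-e^{-y}-2ye^{-y})-3(1-e^{-y})^2>0\qquad\text{for }y>0 .
\]
We have $q(0)=0$ and $\frac12e^yq'(y)=e^y+3e^{-y}+2y-4$. The latter is positive because $e^{\pm y}>1\pm y$.

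(3) By \eqref{eq:pgf}, $(1-x)\PP(K=1)\le u(x,S_0)$. So the upper limit is at most $-I(x)$ for every $x<1$, and hence at most $-I(1)$.

For the lower limit, fix $\varepsilon>0$ and put
\[
n=\lceil\varepsilon S_0\rceil,\qquad S^*=S_0+nR_{\max},\qquad \eta=\frac{\varepsilon\delta}{1+\varepsilon R_{\max}}\le\frac{n\delta}{S^*}<1 .
\]
In the proof of Proposition \ref{prop:seats}, consider the event that the first lineage is chosen in all of the rounds $1,\dots,n$. After $t$ such rounds it holds a stake of at least $t\delta$. So the event has probability at least
\[
\prod_{t=1}^{n-1}\frac{t\delta}{S^*}\ge n!\Big(\frac{\delta}{S^*}\Big)^n\ge\Big(\frac\eta e\Big)^n ,
\]
and on it $P_{1,n}\ge\eta$. From time $n$ on, $1-P_{1,t}$ evolves as the share of a coalition, and its ruin forces $K=1$. The function $u$ is decreasing in $x$ by \eqref{eq:pgf}, and $S_0\le S_n\le S^*$. Therefore, for large $S_0$, the conditional probability of this ruin is at least
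\[
u(1-\eta,S_n)\ge\tfrac12A(1-\eta)\,e^{-S^*I(1)} .
\]
The lower limit is thus at least $\varepsilon\log(\eta/e)-(1+\varepsilon R_{\max})I(1)$. Let $\varepsilon\downarrow0$.
\end{proof}

\section{User Rebates and the Number of Validators}\label{sec:ofa}

By Theorem \ref{thm:main}, the auctions affect the capacity, up to one validator, only through $\lambda$. We use this to compare ways of dividing the builders' payments.

Let $B$ be the total bid of the winning builder. Assume that $B$ is bounded and that $B\ge r_0$, where $r_0>\alpha$ is a payment large enough for the proposer to accept the builder's block. A \emph{rebate schedule} is a measurable function $\varrho$ with $0\le\varrho(B)\le B-r_0$. Users receive $\E\varrho(B)$ on average, and the reward is distributed as $B-\varrho(B)$. Write $\lambda(\varrho)$ for the corresponding root of \eqref{eq:lambda}.

We hold the law of $B$ fixed as $\varrho$ varies. For the proportional schedules $\varrho(B)=\mu B$ this agrees with \cite[Section 2.1]{MTY}, where $\mu$ does not appear in the builders' expected payoffs. For other schedules it is an assumption.

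\begin{proposition}\label{prop:ofa}
For a fixed law of $B$, the following hold.
\begin{enumerate}
\item If $\varrho_1\le\varrho_2$ are rebate schedules, then $\lambda(\varrho_1)\ge\lambda(\varrho_2)$.
\item Given a schedule $\varrho$, choose $\ell$ with $\E(B-\ell)_+=\E\varrho(B)$. Then $\varrho^*(B)=(B-\ell)_+$ is a rebate schedule, and $\lambda(\varrho^*)\ge\lambda(\varrho)$.
\end{enumerate}
Moreover, for $\alpha=1$ and $\varrho(B)=B/2$, the ratio $\lambda(\varrho^*)/\lambda(\varrho)$ is unbounded over choices of $r_0$ and $B$ with $\E B=4$.
\end{proposition}

\begin{proof}
For $p>0$, we have $p\le\lambda$ if and only if $1-\phi(p)\ge\alpha p$. So lowering $\phi$ pointwise on $(0,\infty)$ can only raise $\lambda$. This gives (1).

For (2), let $W=B-\varrho(B)$ and $W^*=\min\{B,\ell\}$. Then $\ell\ge\E W^*=\E W\ge r_0$, so $\varrho^*$ is a rebate schedule. For $p>0$,
\[
e^{-pW}-e^{-pW^*}\ge pe^{-pW^*}(W^*-W)\ge pe^{-p\ell}(W^*-W).
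\]
The first inequality is convexity. The second is an equality if $B\ge\ell$, and otherwise follows from $W\le B=W^*<\ell$. Taking expectations gives $\E e^{-pW^*}\le\E e^{-pW}$, which proves (2).

For the last assertion, take $n\ge2$ and $r_0=1+1/n$. Let $B=2n+2/n$ with probability $1/n$, and $B=2+2/n$ otherwise. Then $\E B=4$ and $W^*\equiv2$, so $\lambda(\varrho^*)$ is a positive constant. On the other hand, $\lambda_n=\lambda(\varrho)\in(0,1)$ satisfies
\[
\lambda_n\le\frac1n+1-e^{-\lambda_n(1+1/n)} .
\]
Every limit point $z$ of $\lambda_n$ thus obeys $z\le1-e^{-z}$, and so $\lambda_n\to0$.
\end{proof}

Together with \eqref{eq:one}, this shows that the cap maximizes $\E K$ to within one validator, for every $S_0>\alpha$. The example shows why. Rare large payments raise the mean reward, but most small validators are ruined before they receive one.

\section{Numerical Results}\label{sec:num}

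The values in this section are evaluations of the formulas above, and no proof depends on them. Table \ref{tab} treats constant rewards. For instance, when the reward is twice the cost, a large system keeps about $0.8\,S_0/\alpha$ validators at best.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$R/\alpha$ & 1.1 & 1.5 & 2 & 3 & 5\\ \hline
$\alpha\lambda$ & 0.176 & 0.583 & 0.797 & 0.940 & 0.993\\
$\sigma^2/\lambda$ & 0.387 & 0.533 & 0.636 & 0.742 & 0.833\\
$c_*$ & 0.278 & 0.146 & 0.074 & 0.023 & 0.003\\ \hline
\end{tabular}
\medskip
\caption{The constants of Theorems \ref{thm:main} and \ref{thm:clt} when $R_t\equiv R$.}
\label{tab}
\end{table}

We also revisit the experiment in \cite[Section 5.2]{MTY} with $\gamma=0$, $\alpha=8$ and initial stakes $10$, $20$ and $30$. If the bids there are taken equal to their means, the reward is $11$ with probability $3/7$ and $14$ with probability $4/7$, so that $\lambda\approx0.07876$. By \eqref{eq:ruin}, the three ruin probabilities lie in
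\[
[0.35,\,0.46],\qquad[0.09,\,0.21],\qquad[0.018,\,0.095],
\]
respectively. This accounts for the vanishing shares observed there. However the $60$ coins are divided, and among however many validators, fewer than $5.73$ survive on average.

\section{Conclusions}\label{sec:concl}

Martingale shares mean that no validator is favored in expectation. They do not guarantee that many validators remain. Under Assumption \ref{ass}, the largest achievable expected number of survivors is $\lambda S_0$, up to one validator. The exponent $\lambda$ depends on the whole law of the reward, so the rule that divides auction revenue between users and proposers also affects the long-run size of the validator set. We have not treated entry, trading of stake, or rewards that can fall below the cost.

\appendix

\section{Proof of Lemma \ref{lem:ode}}\label{app:ode}

We use the Briot--Bouquet theorem \cite[Section 11.1]{Hil}. It states that if $M$ is analytic near $(0,v_0)$, $M(0,v_0)=0$, and $\partial_vM(0,v_0)$ is not a positive integer, then $xv'=M(x,v)$ has a unique solution that is analytic near $0$ and satisfies $v(0)=v_0$.

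\smallskip
\emph{The solution near $0$.}
Since $H(0,0,w)=0$, the function $\widetilde H(x,v,w)=H(x,xv,w)/x$ is entire, and
\[
\widetilde H(0,v,w)=\phi(w)-1+R(w-v)+\alpha v .
\]
At $(0,\lambda,\lambda)$ it vanishes, with $\partial_w\widetilde H=R-\phi_1(\lambda)>0$ and $\partial_v\widetilde H=\alpha-R$. Near this point, $\widetilde H=0$ is therefore equivalent to $w=\Psi(x,v)$, where $\Psi$ is analytic, $\Psi(0,\lambda)=\lambda$, and by \eqref{eq:lambda}
\[
\partial_v\Psi(0,\lambda)=\frac{R-\alpha}{R-\phi_1(\lambda)}<1 .
\]
With $I=xv$, the problem \eqref{eq:ode} becomes $xv'=\Psi(x,v)-v$, $v(0)=\lambda$. The Briot--Bouquet theorem gives a unique analytic solution near $0$, and it is real by uniqueness.

\smallskip
\emph{Continuation to $[0,1)$.}
For $y>0$ and any $x$, the condition $R_{\min}>\alpha$ gives
\begin{equation}\label{eq:Hzero}
H(x,y,0)=\phi(y)-e^{-\alpha y}<0 .
\end{equation}
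For $0<x<1$ and $w>0$,
\[
\partial_wH=x(1-x)\big[\phi_1(y-xw)-\phi_1(y+(1-x)w)\big]>0,
\]
and $H\to\infty$ as $w\to\infty$. So $H(x,y,\cdot)$ has a unique positive zero $F(x,y)$. The function $F$ is analytic on $(0,1)\times(0,\infty)$, and
\begin{equation}\label{eq:sign}
H(x,y,w)\le0\qquad\text{for }0\le w\le F(x,y).
\end{equation}
For small $x>0$ the local solution has $I>0$ and $I'>0$, so it solves $I'=F(x,I)$. We continue it as a solution of this equation. By Jensen's inequality,
\[
(1-x)e^{-R(I-xI')}\le(1-x)\phi(I-xI')\le e^{-\alpha I}\le1 ,
\]
and hence
\[
\Big(\frac Ix\Big)'\le\frac1{Rx^2}\log\frac1{1-x}.
\]
The right side is integrable on $[x_0,1)$ for each $x_0>0$. Thus the increasing function $I$ stays bounded. It extends analytically to $[0,1)$ and has a finite limit at $1$.

\smallskip
\emph{The second derivative.}
Write $I=\lambda x+\kappa x^2/2+\OO(x^3)$. Then
\[
I+(1-x)I'=\lambda+\kappa x+\OO(x^2),\qquad I-xI'=-\tfrac12\kappa x^2+\OO(x^3).
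\]
The coefficient of $x^2$ in \eqref{eq:ode} gives
\[
-\kappa\phi_1(\lambda)+\tfrac12\kappa R+\tfrac12\kappa\alpha-\tfrac12\alpha^2\lambda^2=0 .
\]
This is \eqref{eq:kappa}, whose denominator is positive by \eqref{eq:lambda}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We construct a supermartingale and a submartingale that both converge to the indicator of ruin. Two lemmas are needed. The first replaces $I$ by a function that is smooth up to $x=1$.

\begin{lemma}\label{lem:ext}
For each $a'\in(0,1)$ there is $J\in C^\infty[0,1]$ such that $J=I$ on $[0,a']$, and $J'>0$ and $H(x,J,J')\le0$ on $[0,1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:Hzero} and compactness, there is $\eta>0$ such that $H(x,y,\eta)<0$ on $[a',1]\times[I(a'),I(1)]$. Thus $F>\eta$ at the points of this rectangle with $x<1$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on a neighborhood of $[0,a']$, and equal to $0$ near $1$. Set $J=I$ on $[0,a']$, and continue $J$ by
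\[
J'=\chi(x)F(x,J)+(1-\chi(x))\eta .
\]
The right side is smooth and positive on $[a',1]\times(0,\infty)$, and $I$ is a supersolution on $[a',1)$. By comparison, $I(a')\le J\le I$ there. So $J$ exists on all of $[a',1]$, and $\eta\le J'\le F(x,J)$ on $[a',1)$. Now use \eqref{eq:sign}, and continuity at $x=1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $J$ be as in Lemma \ref{lem:ext}, let $g\in C^2[0,1]$, and put $f(x,S)=g(x)A_J(x)e^{-SJ(x)}$. Then, for $x\in[0,1]$ and $S\ge1+\alpha$,
\begin{multline*}
e^{(S-\alpha)J(x)}\big(\E_{x,S}f(\omega_1,S_1)-f(x,S)\big)\\
=g\,A_J\,H(x,J,J')-\frac{x(1-x)}{S}\Big(b_JA_J\,g'+\OO(1/S)\Big).
\end{multline*}
The implied constant depends on $g$ only through a bound on its $C^2$ norm.
\end{lemma}

\begin{proof}
Put $G=gA_J$ and $\zeta=\xi_1-x$. Then $\omega_1-x=R_1\zeta/S_1$, $\E|\zeta|=2x(1-x)$, and $1/S_1=1/S+\OO(S^{-2})$. Let
\[
\Delta=(R_1-\alpha)J(x)+R_1\zeta J'(x),
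\]
which is bounded. Taylor's formula gives
\begin{align*}
S_1J(\omega_1)-SJ(x)&=\Delta+\frac{R_1^2\zeta^2J''(x)}{2S}+\OO(|\zeta|/S^2),\\
G(\omega_1)&=G(x)+\frac{R_1\zeta\,G'(x)}{S}+\OO(|\zeta|/S^2).
\end{align*}
Consequently,
\begin{multline}\label{eq:expand}
e^{SJ(x)}\E_{x,S}f(\omega_1,S_1)=G\,\E e^{-\Delta}+\frac{G'}S\,\E[R_1\zeta e^{-\Delta}]\\
-\frac{GJ''}{2S}\,\E[R_1^2\zeta^2e^{-\Delta}]+\OO\Big(\frac{x(1-x)}{S^2}\Big).
\end{multline}
In the notation of \eqref{eq:A}, $\Delta=R_1p_{\xi_1}-\alpha J$. The variable $\xi_1$ is Bernoulli with mean $x$ and is independent of $R_1$. Hence
\begin{align*}
\E e^{-\Delta}&=1+e^{\alpha J}H(x,J,J'),\\
\E[R_1\zeta e^{-\Delta}]&=-e^{\alpha J}x(1-x)\,b_J,\\
\E[R_1^2\zeta^2e^{-\Delta}]&=e^{\alpha J}x(1-x)\,c_J .
\end{align*}
Substitute these into \eqref{eq:expand}. The lemma follows because $b_JG'+\frac12c_JJ''G=b_JA_J\,g'$, by the definition of $A_J$.
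\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $a'=(1+a)/2$, and take $J$ from Lemma \ref{lem:ext}. For $\varepsilon\in(0,1]$, define
\[
g^+(x)=1+\varepsilon x,\qquad g^-(x)=1-\varepsilon x-\Big(\frac{(x-a)_+}{a'-a}\Big)^3,
\]
and let $f^\pm$ be the corresponding functions in Lemma \ref{lem:step}. The $C^2$ norms of $g^\pm$ are bounded uniformly in $\varepsilon$. So the term $\OO(1/S)$ in that lemma is at most $C_0/S$ in absolute value, for some $C_0>0$ independent of $\varepsilon$. Let $m=\min_{[0,1]}b_JA_J>0$. For $S_0\ge\max\{1+\alpha,\,C_0/m\}$, choose $\varepsilon=C_0/(mS_0)$.

We have $g^+H(x,J,J')\le0$ and $b_JA_J(g^+)'\ge C_0/S_0$ on $[0,1]$. Since $S_t\ge S_0$, Lemma \ref{lem:step} shows that $f^+(\omega_t,S_t)$ is a supermartingale.

On $[0,a']$ we have $H(x,J,J')=0$, and on $[a',1]$ both $g^-$ and $H(x,J,J')$ are nonpositive. So $g^-H(x,J,J')\ge0$ on $[0,1]$. Also $b_JA_J(g^-)'\le-C_0/S_0$. Thus $f^-(\omega_t,S_t)$ is a submartingale.

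Both processes are bounded, since $J\ge0$. In case (1) of Lemma \ref{lem:dich}, we have $\omega_t\to0$ and $S_tJ(\omega_t)\le s_t\max J'\to0$, so both converge to $1$. In case (2), $S_tJ(\omega_t)\to\infty$, so both converge to $0$. Bounded convergence gives
\[
f^-(x,S_0)\le u(x,S_0)\le f^+(x,S_0).
\]
For $x\le a$, the outer terms equal $(1\mp\varepsilon x)A(x)e^{-S_0I(x)}$. This proves the theorem with $C=\max\{1+\alpha,\,C_0/m\}$.
\end{proof}

\end{document}
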